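# Provable Diverse-First Tour Construction: The Worst Case of Farthest Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Insertion heuristics for the traveling salesman problem add one point at a time and never reorder the points already placed. *Farthest insertion*, which always adds the point farthest from those in the current tour, is among the best of them in experiments. Whether it has a constant approximation ratio has, to our knowledge, been open since 1977, even in the plane. We answer this question. The heuristic resembles a zero-forgetting continual learner that takes its most diverse tasks first. In Euclidean space, we prove that its ratio is bounded by an absolute constant, independent of the number $n$ of points and of the dimension. The previous upper bound was $O(\log n)$. In general metric spaces, we construct instances with ratio $\Omega(\log n/\log\log n)$, however ties are broken. The previous lower bound was $6.5$.

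## 1 Introduction

The *traveling salesman problem* (TSP) asks for a shortest closed tour through $n$ points of a metric space. An *insertion method* chooses an order for the points and places each one where it lengthens the current tour the least. Rosenkrantz, Stearns and Lewis (1977) proved that every order gives approximation ratio at most $\lceil\log_2 n\rceil+1$. They found that the farthest-first order performs particularly well, but left its worst case undetermined.

A similar preference arises in continual learning. Li, Li, Asif and Oymak (2022) study learners that freeze their representation and add a small increment for each new task. They measure the price of freezing by the *mismatch* between the new task and the frozen representation. They argue that diverse tasks should come first, because this keeps later mismatches small. Insertion methods also freeze their past decisions, and farthest-first is the greedy order for diversity. This leads us to ask:

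> *Does taking the most diverse points first keep the total price of freezing within a constant factor of the optimum?*

We show that the answer depends on the geometry.

• **A constant ratio in every Euclidean space.** We prove a dimension-free constant bound (Theorem 1). The argument parallels three elements of the analysis of Li et al. First, the cost of each arrival is its mismatch with the frozen solution. Second, the mismatch obeys a fast rate when the frozen solution fits the arrival well. Third, the quantity to be bounded appears on both sides of the final inequality and is absorbed. Arbitrary and random orders have unbounded ratio already in the plane (Azar, 1994), so we obtain a rigorous instance of their ordering principle:

> *In Euclidean space, freezing costs only a constant factor if diverse points come first.*

• **An unbounded ratio in general metrics.** We construct metrics in which the fast rate fails and farthest insertion travels around one circle many times (Theorem 2). The resulting ratio is within a factor $O(\log\log n)$ of the upper bound that holds for every insertion order.

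Sections 2 and 3 give the background and the algorithm. Sections 4 and 5 present the two results, and the appendix contains the complete proofs.

## 2 Related Work

**Insertion methods.** Nearest and cheapest insertion have ratio at most $2$ (Rosenkrantz et al., 1977). Bafna, Kalyanasundaram and Pruhs (1994) and Azar (1994) found insertion orders with ratio $\Omega(\log n/\log\log n)$ in the plane. Azar also proved a lower bound of $\Omega(\log\log n/\log\log\log n)$ for random orders. The closest work to ours is Hurkens (1992), who proved lower bounds for farthest insertion of $6.5$ in general metrics and $2.43$ in the plane. We know of no earlier superconstant lower bound or sublogarithmic upper bound for it in either setting.

**The analyst's traveling salesman theorem.** Jones (1990) showed that a subset of a short planar curve is close to a line at most locations and scales. Okikiolu (1992) extended this to finite dimensions, and Schul (2007) to Hilbert space. Badger and McCurdy (2023) corrected part of Schul's proof. We use this theorem as a black box. Our Lemma 2 is a variant of Okikiolu's lemma on nested families of arcs, and we prove the version that we need.

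**Continual learning.** Balcan, Blum and Vempala (2015) and Cao, Liu and Vempala (2022) bound the cost of growing a feature set as tasks arrive. We take the emphasis on mismatch and on order from Li et al. (2022). Our analysis has parallels with theirs, but uses none of their statistical theorems.

## 3 Farthest Insertion (FI) Algorithm

Let $(P,d)$ be a metric space with $n\ge3$ points. The *detour* of a point $x$ on an edge $(a,b)$ is
$$\Delta(a,x,b)=d(a,x)+d(x,b)-d(a,b).$$
FI starts from a point $x_1$ and the one-point tour $H_1$, whose only edge is $(x_1,x_1)$. Write $P_t=\{x_1,\dots,x_t\}$. For $t=2,\dots,n$, it performs two steps.

1. Choose $x_t\notin P_{t-1}$ to maximize $r_t:=d(x_t,P_{t-1})$.
2. Choose an edge $(a,b)$ of $H_{t-1}$ to minimize $\Delta(a,x_t,b)$. Replace it by $(a,x_t)$ and $(x_t,b)$ to obtain $H_t$.

Ties are broken arbitrarily. FI has *zero forgetting*: $H_t$ is the restriction to $P_t$ of the cyclic order $H_n$.

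**Notation.** $T$ is the length of $H_n$, and $\mathrm{OPT}$ is the length of a shortest tour. In Euclidean space, $B(x,R)$ is a closed ball and $[a,b]$ is a segment. Powers of two may have negative exponents.

## 4 Theoretical Analysis and Performance Bounds in Euclidean Space

We first describe what each point costs and what the diverse-first order provides.

**Definition 1 (Mismatch and scale).** For $t\ge2$, the *mismatch* of $x_t$ is
$$\mathrm{MM}_t=\min_{(a,b)\in H_{t-1}}\Delta(a,x_t,b).$$
Its *scale* $\rho_t$ is the power of two with $\rho_t\le r_t<2\rho_t$. For each power of two $\rho$, let $X_\rho=\{x_1\}\cup\{x_t:r_t\ge\rho\}$.

Inserting $x_t$ next to its nearest neighbor costs at most $2r_t$. Hence
$$T=\sum_{t\ge2}\mathrm{MM}_t,\qquad \mathrm{MM}_t\le4\rho_t.\tag{1}$$
The radii $r_t$ are nonincreasing, so each $X_\rho$ is an initial segment of the order. It is also a *$\rho$-net*: its points are at least $\rho$ apart, and every point of $P$ is at distance less than $\rho$ from it. In particular, $\rho|X_\rho|\le\mathrm{OPT}$ whenever $|X_\rho|\ge2$. Each scale therefore costs at most $4\,\mathrm{OPT}$.

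To avoid paying this at every scale, we need a faster rate than (1).

**Lemma 1 (Fast rate).** *In Euclidean space, if $|x-a|,|x-b|\ge r>0$, then*
$$\Delta(a,x,b)\le 2\operatorname{dist}(x,[a,b])^2/r.$$

Squared deviations of this kind can be summed over all scales.

**Fact 1 (Schul, 2007; Badger and McCurdy, 2023).** *For every $A\ge200$ there is a constant $C_A$, depending only on $A$, with the following property. Let $P$ be a finite subset of a Hilbert space, and let $(X_\rho)$ be nested $\rho$-nets of $P$ indexed by the powers of two. Define*
$$w(x,R)=\inf_{\text{lines }\ell}\ \max_{p\in P\cap B(x,R)}\operatorname{dist}(p,\ell).$$
*Then every curve $\Gamma\supseteq P$ satisfies*
$$\sum_\rho\sum_{x\in X_\rho}\frac{w(x,A\rho)^2}{\rho}\le C_A\,\mathrm{length}(\Gamma).$$

Fact 1 is not enough by itself. The points near $x_t$ may lie along a line while the frozen tour visits them through long edges in other directions. We control this situation through the final tour.

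**Definition 2 (Bend).** Let $\gamma$ be a closed polygonal curve, parametrized by a circle. An *arc* $\tau$ is a proper closed interval of that circle with $\operatorname{diam}\tau:=\operatorname{diam}\gamma(\tau)>0$. Its *bend* is
$$h(\tau)=\max_{s_1\le s_2\le s_3\text{ in }\tau}\operatorname{dist}\big(\gamma(s_2),[\gamma(s_1),\gamma(s_3)]\big).$$

**Lemma 2 (Total bend).** *Let $\gamma$ be a closed Euclidean polygonal curve of length $T$, and let $\mathcal F$ be a finite family of arcs, with repetitions allowed. Suppose that for each power of two $\lambda$, every parameter is interior to at most $M$ arcs with diameter in $(\lambda/2,\lambda]$. Then*
$$\sum_{\tau\in\mathcal F}\frac{h(\tau)^2}{\operatorname{diam}\tau}\le1200\,MT.$$

These tools give our main guarantee.

**Theorem 1.** *There is an absolute constant $C$ such that every run of FI on a finite subset of a Euclidean space, of any dimension, satisfies $T\le C\cdot\mathrm{OPT}$.*

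**Proof sketch:** Fix a large constant $m$ and examine a ball of radius about $m^3\rho_t$ around $x_t$. Fact 1 pays for $x_t$ if the points in this ball are far from collinear, or if a frozen edge inside the ball passes by $x_t$. Otherwise, we charge $\mathrm{MM}_t$ to a long edge or to a bend of the final tour. These features are much larger than $\rho_t$, and the net property ensures that only boundedly many points of one scale charge each of them. We obtain
$$T\le C(m)\cdot\mathrm{OPT}+O(1/m)\cdot T$$
and absorb the last term. Appendix B gives the details.

• **The role of diversity.** The order is used only through the nested nets $X_\rho$. They make Fact 1 applicable, and they place a frozen point near every arrival before its scale begins.

• **The role of zero forgetting.** Every intermediate edge is a chord of the final tour. This allows one curve to account for the mismatches at all times.

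## 5 Theoretical Analysis of General Metric Spaces

We now design a metric in which a point prefers an edge that it bisects to every other edge passing over it.

**Setting:** Fix an odd integer $\mu\ge3$ and put
$$\eta=\frac1{4\mu},\qquad\alpha=1-\eta,\qquad\Lambda=1+3\eta,\qquad\kappa=2-2^\alpha.$$

**Definition 3 (Routes).** A *route* to $x\in\mathbb R$ consists of finitely many *express steps* $\xi_i$, each a signed power of two, and one *walk* $x-\sum_i\xi_i$. Its cost is
$$\sum_i|\xi_i|^\alpha+\Lambda\Big|x-\sum_i\xi_i\Big|^\alpha.$$
Let $f(x)$ be the infimum of these costs.

Since $|x|^\alpha$ is even and subadditive, so is $f$. Moreover,
$$|x|^\alpha\le f(x)\le\Lambda|x|^\alpha,\qquad f(2x)=2^\alpha f(x),\qquad f(1)=1.\tag{2}$$
Part (a) of the next lemma determines where FI inserts a point. Part (b) determines which point it selects.

**Lemma 3.**

*(a) If $x\in\frac1{2\mu}\mathbb Z$ and $x\notin\{0,\frac12,1\}$, then $f(x)+f(1-x)>1+\kappa$.*

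*(b) If $0\le y<1/\mu$, then $f(y)<f(1/\mu)$.*

**Theorem 2.** *There is a constant $c>0$ such that, for infinitely many $n$, some $n$-point metric space has the following property. Every run of FI started at an endpoint of a farthest pair satisfies*
$$T\ge c\,\frac{\log n}{\log\log n}\cdot\mathrm{OPT}.$$

**Discussion.** The instance consists mainly of a fine grid on a circle, with distances given by $f$. A few auxiliary points force the initial edges to span $\mu$ steps of a coarse grid, so that they cover the circle $\mu$ times. Because $\mu$ is odd, their midpoints are exactly the new points of the next finer grid. By Lemma 3, FI repeats this pattern at every scale, whereas one trip around the circle would suffice. Each refinement lengthens the circle by a factor $2^\eta$. After $O(\mu\log\mu)$ refinements, the auxiliary points are negligible and the ratio is $\Omega(\mu)$. The proof is in Appendix C.

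## 6 Conclusion and Discussion

Farthest insertion is a constant-factor approximation in Euclidean spaces, and it is not one in general metric spaces. In both settings, the diverse-first order spreads the frozen points evenly. Euclidean geometry turns this into a summable bound on the mismatch.

**Limitations and future directions.** The constant in Theorem 1 depends on Fact 1, and we have not made it explicit. It is far larger than the known lower bound of $2.43$. For general metrics, a factor $\log\log n$ remains between Theorem 2 and the upper bound. Our arguments do not decide the question for non-Euclidean norms.

## References

- Y. Azar. Lower bounds for insertion methods for TSP. *Combinatorics, Probability and Computing*, 3, 1994.
- M. Badger and S. McCurdy. Subsets of rectifiable curves in Banach spaces I and II. *Illinois Journal of Mathematics*, 67, 2023.
- V. Bafna, B. Kalyanasundaram, and K. Pruhs. Not all insertion methods yield constant approximate tours in the Euclidean plane. *Theoretical Computer Science*, 125, 1994.
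- M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- X. Cao, W. Liu, and S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.
- C. A. J. Hurkens. Nasty TSP instances for farthest insertion. *IPCO*, 1992.
- P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.
- Y. Li, M. Li, M. S. Asif, and S. Oymak. Provable and efficient continual representation learning. arXiv:2203.02026, 2022.
- K. Okikiolu. Characterization of subsets of rectifiable curves in $\mathbb R^n$. *Journal of the London Mathematical Society*, 46, 1992.
- D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6, 1977.
- R. Schul. Subsets of rectifiable curves in Hilbert space: the analyst's TSP. *Journal d'Analyse Mathématique*, 103, 2007.

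## Organization of the Appendix

1. Appendix A proves Lemmas 1 and 2.
2. Appendix B proves Theorem 1.
3. Appendix C proves Lemma 3 and Theorem 2.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Let $y$ be the point of $[a,b]$ nearest to $x$, and let $\delta=|x-y|$. If $y$ is an endpoint, then $\delta\ge r$, so $\Delta(a,x,b)\le2\delta\le2\delta^2/r$. Otherwise, Pythagoras' theorem gives
$$|x-a|-|y-a|=\frac{\delta^2}{|x-a|+|y-a|}\le\frac{\delta^2}{r}.$$
The same holds with $b$ in place of $a$. Adding the two inequalities proves the lemma. ∎

### A.2 Proof of Lemma 2

**• Step 1: Reduction to disjoint arcs.** Cut the parameter circle at a point that is not an endpoint of any arc. In each diameter range, at most $M$ arcs contain this point, and we give them distinct colors. The interiors of the remaining arcs are intervals with overlap at most $M$, so $M$ further colors suffice to make overlapping arcs differ in color.

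It is therefore enough to prove the bound $600T$ under the following assumption: for each $\lambda$, the arcs with diameter in $(\lambda/2,\lambda]$ have disjoint interiors. Denote this family by $\mathcal F_\lambda$.

**• Step 2: Straightening from fine to coarse.** Set $\gamma_\lambda=\gamma$ for all sufficiently small $\lambda$. Obtain $\gamma_\lambda$ from $\gamma_{\lambda/2}$ by modifying it on each $\tau\in\mathcal F_\lambda$ as follows. Let $p,q$ be the endpoints of $\gamma_{\lambda/2}|_\tau$ and let $l$ be its length. If $l=0$, make no change. Otherwise, put
$$\gamma_\lambda(s)=(1-\varphi)p+\varphi q,$$
where $\varphi$ is the fraction of that length traversed by parameter $s$.

This saves length $E(\tau)=l-|p-q|$. Consequently $\sum_\tau E(\tau)\le T$.

By induction, $\sup|\gamma_\lambda-\gamma|\le2\lambda$. Indeed, for $s\in\tau$, the inductive hypothesis places both $p$ and $q$ within $\lambda+\lambda$ of $\gamma(s)$. It also shows that $\gamma_{\lambda/2}(\tau)$ has diameter at most $3\lambda$.

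Next, for $s\in\tau$,
$$|\gamma_\lambda(s)-\gamma_{\lambda/2}(s)|^2\le3\lambda E(\tau).\tag{3}$$
If $E(\tau)\ge3\lambda$, this follows from the diameter bound. Otherwise, write $z=\gamma_{\lambda/2}(s)$. The left side of (3) equals
$$(1-\varphi)|z-p|^2+\varphi|z-q|^2-\varphi(1-\varphi)|p-q|^2.$$
Since $|z-p|\le\varphi l$ and $|z-q|\le(1-\varphi)l$, it is at most $(l^2-|p-q|^2)/4\le\frac94\lambda E(\tau)$.

**• Step 3: Summation.** On $\tau\in\mathcal F_\lambda$, the curve $\gamma_\lambda$ moves monotonically along a segment. Hence $h(\tau)\le2\sup_\tau|\gamma-\gamma_\lambda|$.

For $i\ge0$, let $E_i(\tau)$ be the total saving of the arcs of $\mathcal F_{2^{-i}\lambda}$ whose interiors meet $\tau$. By (3) and Cauchy–Schwarz,
$$\frac{h(\tau)^2}{\lambda}\le12\Big(\sum_{i\ge0}\sqrt{2^{-i}E_i(\tau)}\Big)^2\le12(2+\sqrt2)\sum_{i\ge0}2^{-i/2}E_i(\tau).$$
For $i\ge1$, an arc of $\mathcal F_{2^{-i}\lambda}$ has too small a diameter to contain an arc of $\mathcal F_\lambda$. Its interior therefore meets at most two of them. Also $E_0(\tau)=E(\tau)$. Thus $\sum_\tau E_i(\tau)\le2T$ for every $i$. Using $\operatorname{diam}\tau>\lambda/2$, we conclude that
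$$\sum_\tau\frac{h(\tau)^2}{\operatorname{diam}\tau}\le48(2+\sqrt2)^2T\le600T.\qquad∎$$

## B Proof of Theorem 1

Let $\gamma$ parametrize $H_n$ by arclength. A point of $P$ *lies on* an arc if the parameter at which it is visited as a vertex belongs to that arc. At time $t$, the points of $P_{t-1}$ are called *frozen*.

Fix $m\ge8$ and put $R_t=m^3\rho_t$. Constants in $O(\cdot)$ are absolute, and in particular independent of $m$. Choose a line $\ell_t$ through $x_t$ that minimizes the largest distance from $P\cap B(x_t,4R_t)$, and call that distance $w_t$. Translating a line so that it passes through $x_t$ shows that $w_t\le2w(x_t,4R_t)$. Since $x_t\in X_{\rho_t}$, Fact 1 gives
$$\sum_{t\ge2}w_t^2/\rho_t\le4C_{4m^3}\mathrm{OPT}.\tag{4}$$

Choose an *anchor* $a_t\in X_{2\rho_t}$ with $|a_t-x_t|<2\rho_t$. All anchors of points of scale $\rho$ are frozen before any point of that scale arrives.

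We assign each $t\ge2$ to the first of the following types that applies. When $t$ is fixed, we drop the subscript from $x_t,\rho_t,R_t,w_t$.

**• Step 1: Points paid for by the optimum.** Call $t$ *coarse* if $P\subseteq B(x,3R)$. This includes $t=2$. For coarse $t$, we have $\operatorname{diam}P/(6m^3)\le\rho\le\operatorname{diam}P$. Each scale costs at most $4\,\mathrm{OPT}$, so the coarse indices cost at most $4\log_2(12m^3)\mathrm{OPT}$ in total.

Call $t$ *rough* if $w>\rho/5$. By (1), $\mathrm{MM}_t\le100w^2/\rho$.

For the remaining $t$, let $\pi$ be the coordinate along $\ell_t$, with $\pi(x)=0$. A frozen point in $B(x,4R)$ is at least $\rho$ from $x$ and within $\rho/5$ of $\ell_t$. It therefore has $|\pi|>0.9\rho$, and we call the sign of $\pi$ its *side*. Two such points $p,p'$ on the same side satisfy
$$\langle p-x,p'-x\rangle>0.\tag{5}$$

Let $\sigma_t\subseteq\sigma_t^+$ be the components of $\gamma^{-1}(B(x,R))$ and $\gamma^{-1}(B(x,3R))$ on which $a_t$ lies. Both are proper arcs because $t$ is not coarse. The ends of $\sigma_t$ are at distance $R$ from $x$, so $R/2<\operatorname{diam}\sigma_t\le2R$.

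Call $t$ *covered* if frozen points of both sides lie on $\sigma_t^+$. Then two consecutive frozen points on this arc have opposite sides. By zero forgetting, they form an edge of $H_{t-1}$. This edge crosses the hyperplane $\pi=0$ within $w$ of $x$. Lemma 1 gives $\mathrm{MM}_t\le2w^2/\rho$.

All other indices are *exposed*. For these, orient $\ell_t$ so that every frozen point on $\sigma_t^+$ has $\pi<0$.

**• Step 2: Exposed arcs have bounded overlap.** We claim that
$$\text{each parameter belongs to }\sigma_t\text{ for at most six exposed }t\text{ of any one scale.}\tag{6}$$
Suppose that seven such arcs share a parameter. The seven points $x_t$ are within $2R$ of each other. Hence $\sigma_{t'}\subseteq\sigma_t^+$ for any two of the indices.

Fix one of the seven lines. All seven points and their anchors are within $\rho/5$ of it. The points are $\rho$-separated, so their coordinates along this line differ pairwise by more than $0.9\rho$.

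Let $x_t$ have the median coordinate, and let $a',a''$ be the anchors of the two extreme points. Along the line, $a'-x_t$ and $a''-x_t$ have opposite signs and magnitudes greater than $2.7\rho-2\rho=0.7\rho$. Their transverse components have norm at most $0.4\rho$. Thus
$$\langle a'-x_t,a''-x_t\rangle<0.$$
Both anchors are frozen at time $t$ and lie on $\sigma_t^+$. By (5), they have opposite sides. So $t$ is covered, a contradiction.

**• Step 3: Long edges and large bends.** Call an exposed $t$ *stretched* if an end of $\sigma_t$ lies on an edge of $H_n$ longer than $R$. Since $\sigma_t$ contains the vertex $a_t$, it contains an endpoint of that edge.

By (6), an edge of length $l$ is responsible for at most twelve indices of each scale $\rho<l/m^3$. By (1), these cost at most $96l/m^3$ together. The stretched indices therefore cost at most $96T/m^3$.

Call a remaining $t$ *bent* if $h(\sigma_t)\ge m^2\rho$. Then
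$$\mathrm{MM}_t\le4\rho\le\frac8m\cdot\frac{h(\sigma_t)^2}{\operatorname{diam}\sigma_t}.$$
Each diameter range $(\lambda/2,\lambda]$ receives arcs $\sigma_t$ from at most three scales. By (6), Lemma 2 applies with $M=18$. The bent indices cost $O(T/m)$.

**• Step 4: A frozen edge for each remaining point.** Call the remaining indices *straight*, and fix one. Let $p,q$ be the ends of $\gamma|_{\sigma_t}$. Since $t$ is not stretched, each lies on a segment between two points of $P\cap B(x,2R)$. Each is therefore within $w$ of $\ell_t$ and has $|\pi|\ge R-\rho/5$.

If $\pi(p)$ and $\pi(q)$ had the same sign, then $a_t$ would be at least $R-3\rho\ge m^2\rho$ from $[p,q]$. This is impossible because $t$ is not bent. So we may assume that $\pi(p)<0<\pi(q)$. Traverse $\gamma$ in the direction that runs through $\sigma_t$ from $p$ to $q$.

Let $u$ be the last frozen point on $\sigma_t$, and let $b$ be the next frozen point along $\gamma$. Then $(u,b)$ is an edge of $H_{t-1}$, and the arc $\tau_t$ from $u$ to $b$ passes through $q$.

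The points $p,a_t,u$ occur in this order, so $a_t$ is within $m^2\rho$ of $[p,u]$. Hence
$$\max\{\pi(p),\pi(u)\}\ge-(m^2+2)\rho.$$
Since $\pi(p)\le-R+\rho/5$, this bound must hold for $u$. Also $\pi(u)<-0.9\rho$. Writing $D=|x-u|$, we obtain
$$\rho\le D\le2m^2\rho\le R/4,\qquad|q-u|\ge R,\qquad\operatorname{dist}(x,[u,q])\le w.\tag{7}$$

We now pass from $[u,q]$ to $[u,b]$ through doubling distances. Put $q_0=q$. For $i\ge1$, let $q_i$ be the first point along $\tau_t$ at distance $2^iR$ from $u$. Let $I\ge1$ be the first index for which there is no such point, and put $q_I=b$. These points occur in order, because the part of $\tau_t$ up to $q$ stays within $R+D<2R$ of $u$.

For $1\le i\le I$, let $\tau_{t,i}$ be the arc from $u$ to $q_i$, and let $h_i=h(\tau_{t,i})$. Then
$$2^{i-1}R\le|q_{i-1}-u|\le\operatorname{diam}\tau_{t,i}\le2^{i+1}R.\tag{8}$$

Write the point of $[u,q_{i-1}]$ nearest to $x$ as $y=u+\varphi(q_{i-1}-u)$. Projection onto a segment is nonexpansive, so $|y-u|\le D$ and $\varphi\le D/(2^{i-1}R)$. The point $q_{i-1}$ is within $h_i$ of $[u,q_i]$. Scaling about $u$ shows that $y$ is within $\varphi h_i$ of that segment. Induction on $i$ gives
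$$\operatorname{dist}(x,[u,b])\le w+D\theta,\qquad\text{where}\quad\theta=\sum_{i=1}^I\frac{h_i}{2^{i-1}R}.$$

If $|x-b|\ge D$, then Lemma 1 with $r=D$ gives $\mathrm{MM}_t\le4w^2/\rho+4D\theta^2$.

If $|x-b|<D$, then $[u,b]\subseteq B(u,2D)$. By (7) and (8), $h_I\ge2^{I-1}R-2D\ge2^{I-2}R$. Thus $\theta\ge1/2$, and (1) gives $\mathrm{MM}_t\le16D\theta^2$.

In both cases, $\mathrm{MM}_t\le4w^2/\rho+32m^2\rho\,\theta^2$. By Cauchy–Schwarz and (8),
$$\theta^2\le3\sum_{i=1}^I\frac{2^{i/2}h_i^2}{4^{i-1}R^2}\le\frac{24}{R}\sum_{i=1}^I2^{-i/2}\frac{h_i^2}{\operatorname{diam}\tau_{t,i}}.$$
Therefore
$$\mathrm{MM}_t\le\frac{4w_t^2}{\rho_t}+\frac{768}{m}\sum_{i=1}^I2^{-i/2}\frac{h(\tau_{t,i})^2}{\operatorname{diam}\tau_{t,i}}.\tag{9}$$

**• Step 5: Summing over the straight indices.** Consider the straight indices of one scale whose arcs $\tau_t$ contain a given parameter in their interior. Let $t$ be the earliest, and let $t'$ be any of them. Zero forgetting gives $\tau_{t'}\subseteq\tau_t$, so $\sigma_{t'}$ meets $\tau_t$.

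The anchor $a_{t'}$ is already frozen at time $t$, so it is not interior to $\tau_t$. It follows that $\sigma_{t'}$ contains an endpoint of $\tau_t$. By (6), there are at most twelve such $t'$.

Now fix $i$. By (8), each diameter range receives arcs $\tau_{t,i}$ from at most three scales. Lemma 2 applies to these arcs with $M=36$. Summing over $i$ shows that the last terms of (9) total $O(T/m)$.

**• Step 6: Closing the inequality.** Adding all the types and using (4), we find
$$T\le\big(4\log_2(12m^3)+400C_{4m^3}\big)\mathrm{OPT}+\frac{C_0}{m}T$$
for an absolute constant $C_0$. Taking $m=\max\{8,2C_0\}$ proves the theorem. ∎

## C Proofs of Lemma 3 and Theorem 2

### C.1 Proof of Lemma 3

**(a)** Put $\eta'=\eta\ln2$, so that $\kappa=2(1-e^{-\eta'})<2\eta'$. Take a route to $x$ and a route to $1-x$, with total cost $c$. It suffices to show that $c\ge1+2\eta'$. Suppose otherwise.

Both $|x|$ and $|1-x|$ are at least $1/(2\mu)=2\eta$. Each route therefore costs more than $2\eta'$, and so the other costs less than $1$. Hence every step, express or walk, is shorter than $1$, and $0<x<1$. It follows that $x=p/(2\mu)$ with $\mu\nmid p$. Since $\mu$ is odd,
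$$\operatorname{dist}(x,2^{-i}\mathbb Z)\ge2^{-i}/(2\mu)\qquad\text{for all }i\ge0.\tag{10}$$

Let $\beta$ be the total length of the negative steps, so that the total length of all steps is $1+2\beta$. Let $\omega$ be the total length of the two walks. Let $\mathcal H=\sum l\log_2(1/l)\ge0$, where $l$ ranges over all step lengths and zero lengths contribute zero.

For $0\le l\le1$, we have $l^\alpha\ge l+\eta'l\log_2(1/l)$ and $\Lambda l^\alpha\ge l^\alpha+3\eta l$. Thus
$$c\ge1+2\beta+3\eta\omega+\eta'\mathcal H.\tag{11}$$
In particular, $\omega<1$.

For $i\ge0$, let $S_i$ be the total length of the express steps shorter than $2^{-i}$. The express steps contribute exactly $\sum_iS_i$ to $\mathcal H$.

Suppose that $S_i+\omega<2^{-i}$. The other express steps are multiples of $2^{-i}$, as is the total displacement $1$. So the signed sum of the short express steps and the walks is a multiple of $2^{-i}$, and must be zero. By (10), its part in the first route has magnitude at least $2^{-i}/(2\mu)$. Its part in the second route is the negative of that. Hence $\beta\ge2^{-i}/(2\mu)$.

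We have shown that, for every $i\ge0$,
$$S_i\ge2^{-i}-\min\{2^{-i},\omega\}-2^{-i}\,\mathbf 1\{2^{-i}\le2\mu\beta\}.$$
Summing gives
$$\sum_iS_i\ge2-\omega\log_2(1/\omega)-3\omega-4\mu\beta.$$
The walks contribute at least $\omega\log_2(1/\omega)$ to $\mathcal H$, so $\mathcal H\ge2-3\omega-4\mu\beta$. Substituting into (11),
$$c\ge1+2\eta'+(2-\ln2)\beta+3(\eta-\eta')\omega\ge1+2\eta'.$$
This is the required contradiction.

**(b)** The case $y=0$ follows from (2), so let $0<y<x:=1/\mu$. In computing $f(x)$, it suffices to consider routes of cost at most $\Lambda x^\alpha<1$. All their steps are shorter than $1$. We turn any such route into a route to $y$ and save a positive amount that does not depend on the route.

Order the express steps by decreasing length, with partial sums $p_0=0,p_1,\dots,p_k$. If every $p_i<y$, shorten the final walk so that it ends at $y$. This saves at least $\alpha(x-y)$.

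Otherwise, take the first $i$ with $p_i\ge y$. Put $l=p_i-p_{i-1}>0$ and $z=|x-p_i|$. Both $p_i$ and $1$ are multiples of $l$. Also $\mu p_i\ne1$, since $1/\mu$ is not a dyadic rational. Therefore $z\ge l/\mu$, and $x-y\le z+l\le(\mu+1)z$.

The part of the route after $p_{i-1}$ costs at least $l^\alpha+z^\alpha$. Replace it by a walk to $y$, which costs at most
$$\Lambda l^\alpha\le l^\alpha+3\eta\mu z^\alpha=l^\alpha+\tfrac34z^\alpha.$$
This saves at least $\frac14\big((x-y)/(\mu+1)\big)^\alpha$. Taking the infimum over routes proves (b). ∎

### C.2 Proof of Theorem 2

**• Step 1: The circle.** Choose an integer $k$ with $L:=2^k/\mu\in[4,8)$. On $\mathbb R/L\mathbb Z$, define the metric
$$d_0(p,q)=\min_{z\in\mathbb Z}f(p-q+zL).$$
By (2), $d_0\le5$. For $j\ge-k$, let $G_j$ be the grid of multiples of $2^{-j}/\mu$ on this circle. It has $2^{j+k}$ points.

For $i\ge0$, a *link of level $i$* is a pair $(a,a+2^{-i})$ with $a\in G_i$. Its $d_0$-length is $2^{-i\alpha}$. Because $\mu$ is odd, taking midpoints is a bijection from these links onto $G_{i+1}\setminus G_i$. Halving all of them produces each link of level $i+1$ exactly once.

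We need two properties of $d_0$.

*(Placement.) If $x\in G_{i+1}$ is neither an endpoint nor the midpoint of a link of level $i$, then its detour on that link exceeds $2^{-i\alpha}\kappa$.*

To see this, rescale by $2^i$. The detour equals
$$2^{-i\alpha}\big(f(x')+f(1-x'+z2^iL)-1\big)$$
for some integer $z$ and some $x'\in\frac1{2\mu}\mathbb Z\setminus\{0,\frac12,1\}$. If $z=0$, apply Lemma 3(a). If $z\ne0$, the two values of $f$ sum to at least $|1+z2^iL|^\alpha\ge3^\alpha>1+\kappa$.

*(Selection.) If $o+G_{j-1}\subseteq S\subsetneq o+G_j$ for some point $o$, then every point of the circle farthest from $S$ belongs to $o+G_j$.*

To see this, put $\delta=2^{-j}/\mu$. A point outside $o+G_j$ differs by less than $\delta$ from a point of $o+G_{j-1}$. By Lemma 3(b) and scaling, its distance to $S$ is less than $f(\delta)$. A point of $(o+G_j)\setminus S$ differs from each point of $S$ by a nonzero multiple of $\delta$. By (2) and $2^\alpha\ge\Lambda$, its distance to $S$ is at least $f(\delta)$.

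**• Step 2: The instance.** Let $J=\lceil8\mu\log_2\mu\rceil$ and $N=2^k=L\mu$. The *core* points are those of $G_J$. For each $i\in\mathbb Z/N\mathbb Z$, add a *guide* $g_i$ and two further points $u_i,v_i$.

Every point other than a guide has a *location* on the circle. A core point is located at itself, $u_i$ is located at $i/\mu$, and $v_i$ at $i/\mu+1$. Define a symmetric function $e$ on pairs of distinct points, with values in $[0,25]$, as follows.

1. For two non-guides, $e$ is the $d_0$-distance between their locations.
2. For two guides, $e(g_i,g_j)$ is $20$ plus the distance between vertices $i$ and $j$ of a regular $N$-gon of diameter $5$.
3. Set $e(g_i,u_i)=e(g_{i+1},v_i)=0$ and $e(g_{i+1},u_i)=10$.
4. For every other pair of a guide and a non-guide, $e=25$.

Assign offsets $s=90,60,30,0$ to the guides, the $u_i$, the $v_i$ and the core points, respectively. For $p\ne q$, put
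$$d(p,q)=s(p)+s(q)+e(p,q).$$

The triangle inequality through a third point $z$ reads $e(p,q)\le e(p,z)+e(z,q)+2s(z)$. If $z$ is not a core point, or if $p$ or $q$ is a guide, the right side is at least $25$. In the remaining case, the inequality follows from that for $d_0$. So $d$ is a metric.

Two guides are more than $200$ apart, and all other pairs are at most $175$ apart. The run therefore starts at a guide.

If $s_*$ is the smallest offset in the current tour, the distance from a new point $p$ to the tour lies in $[s(p)+s_*,\,s(p)+s_*+25]$. Thus FI inserts all guides, then all $u_i$, then all $v_i$, and finally the core.

Once the tour has two points, the detour of $x$ on $(p,q)$ is $2s(x)+\Delta_e$, where
$$\Delta_e=e(p,x)+e(x,q)-e(p,q).$$
So FI chooses an edge that minimizes $\Delta_e$.

**• Step 3: The auxiliary points.** The unique shortest tour through points in strictly convex position follows their convex order. By induction, FI therefore keeps the guides in the cyclic order of their indices.

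The point $u_i$ has $\Delta_e<-10$ on $(g_i,g_{i+1})$. It has $\Delta_e\ge0$ on every other edge between two guides. All remaining edges have $e\le10$, and hence $\Delta_e\ge-10$. So $u_i$ enters $(g_i,g_{i+1})$.

The point $v_i$ has $\Delta_e\le-5$ on $(u_i,g_{i+1})$. Every other edge has $e=0$, or joins two non-guides, or is $(u_j,g_{j+1})$ with $j\ne i$. In each case $\Delta_e\ge0$. So $v_i$ enters $(u_i,g_{i+1})$.

The tour is now $\dots,g_i,u_i,v_i,g_{i+1},\dots$. A core point has $\Delta_e\ge25$ on each edge with a guide, and $\Delta_e\le10$ on each edge without one. From now on we consider only the latter edges, and we describe them by the locations of their endpoints. At present they are exactly the links of level $0$.

**• Step 4: The core.** Before any core point is inserted, a core point $x$ is at distance $30+d_0(x,G_0)$ from the tour. By Selection, the first one chosen is some $o\in G_1\setminus G_0$. Afterward, the distance from a core point to the tour is its $d_0$-distance to the inserted core points.

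By Selection again, FI fills $o+G_{-k},o+G_{-k+1},\dots$ in turn. That is, it inserts $G_1\setminus G_0$, then $G_0$, and then $G_j\setminus G_{j-1}$ for $j=2,\dots,J$.

We claim that every $x\in G_j\setminus G_{j-1}$ with $j\ge1$ enters the link of level $j-1$ that it bisects. Inductively, the current edges are:

- links of level $j-1$ whose midpoints have not been inserted;
- the two halves of each other link of level $j-1$;
- for $j\ge2$, *loops*, whose two endpoints share a location in $G_0$.

None of these has an endpoint located at $x$. On the link that it bisects, $x$ has
$$\Delta_e=2\cdot2^{-j\alpha}-2^{-(j-1)\alpha}=2^{-j\alpha}\kappa.$$
It bisects no other link of level $j-1$ or $j$, so Placement gives a strictly larger value on each of those. On a loop,
$$\Delta_e\ge2(2^{-j}/\mu)^\alpha>2^{-j\alpha}\kappa,$$
because $\kappa<1/\mu$. So the choice of edge is forced.

To complete the induction, consider the points of $G_0$, which arrive when the edges are links of level $1$ and loops. Such a point has $\Delta_e=0$ on the edges with an endpoint at its own location. It has $\Delta_e>0$ on all other loops and, by Placement, on all other links. Its insertion therefore adds one loop and leaves the links unchanged. This proves the claim.

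**• Step 5: The ratio.** The final tour contains every link of level $J$, so
$$T\ge|G_J|\,2^{-J\alpha}=L\mu\,2^{J\eta}.$$
For comparison, visit the core in circular order and then insert the $3N$ auxiliary points. Each of these costs at most twice the diameter, which is at most $410$. Since $\Lambda\mu^\eta\le2$,
$$\mathrm{OPT}\le|G_J|\,\Lambda(2^{-J}/\mu)^\alpha+1230N\le2L\,2^{J\eta}+1230L\mu.$$
Our choice of $J$ gives $2^{J\eta}\ge\mu^2$. Hence $T/\mathrm{OPT}\ge\mu/3$ for every odd $\mu\ge1231$.

Finally, $n=L\mu(2^J+3)$, so $\log n=\Theta(\mu\log\mu)$ and $\mu=\Theta(\log n/\log\log n)$. ∎
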